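# A Short Proof of the Sure Screening Theorem for Regression Variance Screening, and Its Range of Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Akritas (2024) rank predictors by the sample variance of their marginal Nadaraya-Watson fits (RV-SIS), with bandwidth of order $n^{-1/5}$. Their main theorem asserts a uniform deviation bound at rate $n^{-\kappa}$ and a sure screening property, for $0<\kappa<2/5$. This article gives a short proof from one Chernoff bound, Hoeffding's inequality and the triangle inequality, with a smaller error probability. We use their conditions, read with a nonnegative kernel and with densities uniformly bounded above and below on intervals. Sure screening is proved for all $\kappa<2/5$ when the number $d$ of auxiliary variables satisfies $\log d=O(n^{2/5})$. The deviation bound is proved for $\kappa\le 1/5$, and for all $\kappa<2/5$ when the densities are uniformly Lipschitz. The unrestricted theorem is false: counterexamples show that the deviation bound can fail for every $\kappa\in(1/5,2/5)$, and that sure screening can fail if $d$ is unrestricted.

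**Keywords:** Sure Independence Screening, Nadaraya-Watson Estimator, Chernoff Bound, Smoothing Bias

## 1. Introduction

When the number of predictors $p$ is exponential in a power of the sample size $n$, it is common to discard most of them by a marginal criterion before fitting a model. Fan and Lv [1] used correlation for this purpose, and introduced the sure screening property: with probability tending to one, no active predictor is discarded. Fan, Feng and Song [2] replaced correlation by the norm of a spline fit, and Li, Zhong and Zhu [3] used distance correlation. Chang, Tang and Wu [4] worked with a kernel-weighted empirical likelihood. Feng, Wu and Stefanski [5] compared Nadaraya-Watson fits at two bandwidths, and analyzed them by a covering argument applied separately to numerator and denominator. Chatterjee, Niu and Bhattacharya [6] recently based screening on a nearest neighbor estimate of the variance of the conditional mean.

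Song and Akritas [7] estimate that variance, for each predictor, by kernel smoothing. Their Theorem 2 is the subject of this article, and we know of no proof of it other than theirs. That proof uses four lemmas, an almost sure uniform convergence rate for kernel density estimators, a truncation of the errors and, as in [3], a truncation and permutation representation of a U-statistic.

None of these is needed. A Nadaraya-Watson ratio is close to its target as soon as two sums of independent variables are negative, so a single Chernoff bound controls numerator and denominator together. Turning the ratio into a sum is the device of Louani [8] and Joutard [9] in large deviation theory, as described by Mokkadem, Pelletier and Thiam [10]. We combine it with Hölder's inequality, which removes the truncation. We then compare standard deviations instead of variances, so that the triangle inequality does the remaining work.

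Theorem 2 of [7] cannot be proved exactly as printed, because both of its parts need a restriction. Its deviation bound holds for $\kappa\le1/5$, but can fail for larger $\kappa$. A uniform Lipschitz condition on the densities restores the range $\kappa<2/5$. Its sure screening bound holds for all $\kappa<2/5$ without that condition, but needs a limit on the number $d$ of auxiliary variables. We use $\log d=O(n^{2/5})$.

Section 2 states the conditions and the theorem, and Section 3 gives the counterexamples. The proofs are in the Appendix.

## 2. Screening by the Variance of a Kernel Regression Fit

### 2.1. Preliminaries

Let $(Y_i,X_{1i},\dots,X_{pi})$, $i=1,\dots,n$, be independent copies of $(Y,X_1,\dots,X_p)$. Put

$$m_k(x)=E(Y\mid X_k=x),\qquad \sigma_k^2=\operatorname{var}\,m_k(X_k),\qquad \mathcal D=\{k\le p:\sigma_k^2>0\}.$$

For a kernel $K$ and bandwidth $h=c_0n^{-1/5}$, define

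$$\hat m_k(x)=\frac{\sum_{j=1}^n K((X_{kj}-x)/h)\,Y_j}{\sum_{j=1}^n K((X_{kj}-x)/h)},\qquad 
\tilde S_k^2=\frac1n\sum_{i=1}^n\Big(\hat m_k(X_{ki})-\frac1n\sum_{l=1}^n\hat m_k(X_{kl})\Big)^2. \tag{1}$$

Any convention may be used when a denominator is zero. We write $\sigma_k$ and $\tilde S_k$ for the nonnegative square roots.

### 2.2. Thresholding Rule

The threshold in [7] is adapted from Zhu *et al.* [11]. One generates $d$ auxiliary predictors $X_{p+1},\dots,X_{p+d}$, uniform on $(0,1)$ and independent of each other and of the data, and computes (1) for each of them. The selected set is

$$\hat{\mathcal D}=\Big\{k\le p:\ \tilde S_k^2\ge \max_{p<j\le p+d}\tilde S_j^2\Big\}. \tag{2}$$

The choice recommended in [7] is $d=p/2$.

### 2.3. Sure Screening Properties

The conditions of [7] are as follows, with constants that do not depend on $k$ or $n$.

**(C1)** For some $t>0$, (a) $E\exp(t|Y-m_k(X_k)|)\le C_1$, and (b) $E\exp(t(X_{k1}-X_{k2})^2)\le C_2$.

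**(C2)** $K$ is a symmetric, Lipschitz probability density with bounded support. Rescaling $K$ and $c_0$, we take the support to lie in $[-1,1]$.

**(C3)** $X_k$ takes values in an interval $I_k$, on which its density $f_k$ is uniformly continuous and $0<f_0\le f_k\le f_1<\infty$. Also, $|x|^{\nu}E(|Y|\mid X_k=x)f_k(x)\le B$ for some $\nu\ge1$.

**(C4)** $|m_k(x)-m_k(y)|\le\Lambda|x-y|$ for all $x,y\in I_k$.

**(C5)** $\min_{k\in\mathcal D}\sigma_k^2\ge cn^{-\kappa}$ for some $c>0$.

Three points of interpretation are involved. First, [7] requires $\inf_x f_k(x)>0$ without naming a domain. No density on the whole line satisfies this, so we take the infimum over a supporting interval, as in [4] and [5]. Second, [7] does not state that $K\ge0$, but uses it in its display (10). Signed kernels are discussed in Section 4. Third, (C5) in [7] has an additional term $C_d$, the largest $\sigma_j^2$ among the auxiliary variables, which equals zero.

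For $0<\kappa<2/5$ and $0<\gamma<2/5-\kappa$, write

$$\epsilon_n=n\exp\big(-c_1n^{4/5-2(\gamma+\kappa)}\big).$$

Theorem 2 of [7] asserts (3) and (4) below without restrictions on $\kappa\in(0,2/5)$ or $d$, and with the larger quantity $\epsilon_n+n^2\exp(-c_2n^\gamma)$ in place of $\epsilon_n$.

**Theorem 1.** *Assume (C1)-(C4), and let $0<\kappa<2/5$ and $0<\gamma<2/5-\kappa$.*

1. *Suppose either that $\kappa\le1/5$, or that the $f_k$ are Lipschitz on $I_k$ with a common constant. Then there are $c,c_1>0$ such that*
$$P\Big(\max_{k\le p}|\tilde S_k^2-\sigma_k^2|\ge cn^{-\kappa}\Big)=O(p\,\epsilon_n). \tag{3}$$

2. *Suppose that (C5) holds, with any $c>0$, and that $\log d=O(n^{2/5})$. Then there is $c_1>0$ such that*
$$P(\mathcal D\subseteq\hat{\mathcal D})\ge1-O(|\mathcal D|\,\epsilon_n). \tag{4}$$

Since $\gamma$ may be taken small, part 1 accommodates $\log p=O(n^\theta)$ for any $\theta<4/5-2\kappa$. The bound in [7] is informative only when $\log p=O(n^{(4/5-2\kappa)/3})$. Throughout that range, $d=p/2$ satisfies the restriction in part 2.

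## 3. Counterexamples

### 3.1. The Deviation Bound

Display (10) of [7] discards a bias of order $h$ because it is eventually smaller than a fixed $\varepsilon$. Later $\varepsilon$ is set to $cn^{-\kappa}$, and the step is then justified only for $\kappa\le1/5$. The following example shows that the statement itself fails beyond this point.

For $k$ at least a large constant $k_0$, let $h_k=c_0k^{-1/5}$ and $\delta_k=1/\log k$. On $[-1,1]$ define

$$\phi_k(x)=\sin(x/h_k)\,1\{x\le0\},\qquad f_k\propto1+\delta_k\phi_k,\qquad m_k(x)=\beta_k+h_k\phi_k(x)-\max(x,0),$$

with $\beta_k$ chosen so that $\int m_kf_k=0$. Then $f_k\to1/2$ uniformly and $\beta_k\to1/4$, so $|m_k|\le1$ if $k_0$ is large enough. For $k<k_0$, take $f_k=1/2$ and $m_k=0$.

Let $Y=\pm1$ with equal probabilities. Given $Y$, let $X_1,X_2,\dots$ be independent with densities $f_k(1+Ym_k)$. Then $X_k$ has density $f_k$ and regression function $m_k$. All variables are bounded, each $m_k$ is 1-Lipschitz, and the $f_k$ are equicontinuous. Hence (C1), (C3) and (C4) hold.

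**Proposition 1.** *In this model, with $p=n$ and any kernel satisfying (C2), for every $\kappa\in(1/5,2/5)$ and every $c>0$,*
$$P\Big(\max_{k\le p}|\tilde S_k^2-\sigma_k^2|\ge cn^{-\kappa}\Big)\to1.$$

The bound asserted in [7] for this probability tends to zero.

### 3.2. The Number of Auxiliary Variables

The argument for sure screening in [7] treats the threshold in (2) as nonrandom. In fact the threshold increases with $d$, and some limit on $d$ is necessary.

**Proposition 2.** *Let $p=1$ and $Y=X_1/4+\zeta$, where $X_1$ is uniform on $(0,1)$ and $\zeta$ is an independent symmetric random sign. Take $K(x)=\max(1-|x|,0)$ and $d=4^n$. Then (C1)-(C5) hold, but $P(\mathcal D\subseteq\hat{\mathcal D})\to0$.*

## 4. Discussion

The two parts of Theorem 1 behave differently because they work on different scales. Part 1 compares a bias of order at most $n^{-1/5}$ with $n^{-\kappa}$. Part 2 compares it with the standard deviation of an active regression function, which is at least of order $n^{-\kappa/2}$. This is why sure screening holds up to $\kappa=2/5$ even when the deviation bound fails.

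The proof of Theorem 1 does not use (C1)(b), the moment bound in (C3), or the continuity of $K$. Nonnegativity of $K$ enters only through the first inequality in (5) below. The theorem therefore also holds for signed kernels that satisfy this inequality for the original and the auxiliary predictors. We have not determined the largest admissible growth rate of $d$.

## Appendix

### A1. Some Lemmas

Fix one predictor, original or auxiliary, and drop its index $k$. Thus $X_1,\dots,X_n$ now denote the observations of a single variable $X$. Throughout, $n$ is large and constants do not depend on $k$ or $n$. We may assume $f_0\le1\le f_1$, so that the density bounds also cover the auxiliary variables. Shifting $Y$ or multiplying $K$ by a constant changes neither $\tilde S$ nor $\sigma$, so we also assume $EY=0$ and $|K|\le1$.

Put $K_x(z)=K((z-x)/h)$ and $q(x)=EK_x(X)$. The length of $I$ lies between $1/f_1$ and $1/f_0$. Hence, for $x\in I$, one of $[x-h,x]$ and $[x,x+h]$ lies in $I$. With $a=f_0\int_0^1K$ and $b=2f_1$, this gives

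$$q(x)\ge ah,\qquad P(|X-x|\le h)\le bh. \tag{5}$$

Since $Em(X)=0$, (C4) gives $|m|\le\Lambda/f_0$ on $I$. Then (C1)(a) shows that $Ee^{t|Y|}$ is bounded by a constant.

Define the population version of $\hat m$, and its variance, by

$$\bar m(x)=\frac{E[K_x(X)Y]}{q(x)},\qquad \tau^2=\operatorname{var}\,\bar m(X).$$

By (C4) and (5), with $L=\Lambda b/a$,

$$r(x):=\bar m(x)-m(x)=\frac{E[K_x(X)(m(X)-m(x))]}{q(x)}\quad\text{satisfies}\quad |r|\le Lh. \tag{6}$$

Let $M>0$ be a constant bounding $|m|$ and $|\bar m|$. The triangle inequality for standard deviations gives

$$|\tau-\sigma|\le Lh,\qquad |\tau^2-\sigma^2|\le2MLh. \tag{7}$$

**Lemma 1.** *Assume (C1)-(C4) and fix $0<\gamma<1$. Let $s^2$ be the sample variance, with divisor $n$, of $\bar m(X_1),\dots,\bar m(X_n)$. There are constants $A,a_1>0$ such that, for large $n$ and all $u,v\in(0,1]$,*

$$P(|\tilde S-s|\ge u)\le An\exp(-a_1nh^{1+\gamma}u^2), \tag{8}$$

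$$P(|s^2-\tau^2|\ge v)\le4\exp\big(-nv^2/(32M^4)\big). \tag{9}$$

**Proof.** Consider

$$\xi_j^\pm=K_{X_1}(X_j)\,\big\{\pm(Y_j-\bar m(X_1))-u\big\},\qquad j=1,\dots,n.$$

If both $\sum_j\xi_j^+$ and $\sum_j\xi_j^-$ are negative, then

$$\Big|\sum_jK_{X_1}(X_j)\,(Y_j-\bar m(X_1))\Big|<u\sum_jK_{X_1}(X_j).$$

In that case the denominator of $\hat m(X_1)$ is positive and $|\hat m(X_1)-\bar m(X_1)|<u$.

Fix a sign and omit it. Given $(X_1,Y_1)$, the variables $\xi_2,\dots,\xi_n$ are iid with mean $-uq(X_1)\le-ahu$. Moreover $|\xi_j|\le V_j\,1\{|X_j-X_1|\le h\}$, where $V_j=|Y_j|+M+1$. For $0<\lambda\le\gamma t/2$, Hölder's inequality and (5) give

$$E\big(\xi_2^2e^{\lambda|\xi_2|}\mid X_1,Y_1\big)\le(bh)^{1-\gamma}\big(E\,V_2^{2/\gamma}e^{tV_2/2}\big)^{\gamma}\le Hh^{1-\gamma}$$

for a constant $H$. Take $\lambda=ah^\gamma u/(2H)$, which is at most $\gamma t/2$ for large $n$. Since $e^z\le1+z+z^2e^{|z|}$,

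$$E\big(e^{\lambda\xi_2}\mid X_1,Y_1\big)\le1-\lambda ahu+\lambda^2Hh^{1-\gamma}\le\exp\Big(-\frac{a^2h^{1+\gamma}u^2}{4H}\Big).$$

By Markov's inequality,

$$P\Big(\sum_{j=1}^n\xi_j\ge0\Big)\le Ee^{\lambda\sum_j\xi_j}\le Ee^{tV_1}\cdot\exp\Big(-\frac{(n-1)a^2h^{1+\gamma}u^2}{4H}\Big).$$

The same bound holds with any $X_i$ in place of $X_1$. The triangle inequality for sample standard deviations gives $|\tilde S-s|\le\max_i|\hat m(X_i)-\bar m(X_i)|$. A union bound over the two signs and the $n$ points now proves (8).

For (9), put $Z_i=\bar m(X_i)\in[-M,M]$ and note that

$$|s^2-\tau^2|\le\Big|\frac1n\sum_iZ_i^2-EZ_1^2\Big|+2M\Big|\frac1n\sum_iZ_i-EZ_1\Big|.$$

Hoeffding's inequality [12] states that the average of $n$ iid variables with values in an interval of length $\ell$ differs from its mean by $w$ or more with probability at most $2\exp(-2nw^2/\ell^2)$. Apply it to the two averages, with $w=v/2$ and $w=v/(4M)$ respectively. □

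The next lemma is needed only for part 1 with $\kappa>1/5$. Its proof uses the familiar symmetrization of a Dirichlet form. From $Em(X)=0$ and (6) we have

$$\tau^2-\sigma^2=2E[m(X)r(X)]+\operatorname{var}\,r(X)=2E[m(X)r(X)]+O(h^2). \tag{10}$$

**Lemma 2.** *If (C1)-(C4) hold and the densities are Lipschitz on their intervals with a common constant, then $|\tau^2-\sigma^2|=O(h^2)$.*

**Proof.** Let $g=m/q$, and let $X'$ be an independent copy of $X$. By (6) and the symmetry of $K$,

$$2E[m(X)r(X)]=-E\big[K_X(X')\,\{g(X')-g(X)\}\,\{m(X')-m(X)\}\big].$$

Only pairs with $|X-X'|\le h$ contribute, and for them the last factor is $O(h)$.

Pairs with a member within $h$ of an endpoint of $I$ have probability $O(h^2)$, and $g=O(1/h)$ by (5). They contribute $O(h^2)$.

The remaining pairs have probability $O(h)$. At both members $q(x)=h\int K(w)f(x+hw)\,dw$, so $q(X')-q(X)=O(h^2)$. By (5) and (C4), $g(X')-g(X)=O(1)$. These pairs also contribute $O(h^2)$, and (10) completes the proof. □

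### A2. Proof of Theorem 1

*Part 1.* Apply Lemma 1 with $u=v=n^{-\kappa}$. The exponents in (8) and (9) are of orders $n^{4/5-2\kappa-\gamma/5}$ and $n^{1-2\kappa}$, so both probabilities are $O(\epsilon_n)$. Outside these two events, $|\tilde S^2-\tau^2|\le u(2M+u)+v$. Hence, for every $\kappa<2/5$,

$$P\Big(\max_{k\le p}|\tilde S_k^2-\tau_k^2|>(2M+2)n^{-\kappa}\Big)=O(p\,\epsilon_n). \tag{11}$$

Finally, $\max_k|\tau_k^2-\sigma_k^2|=O(n^{-\kappa})$. This follows from (7) if $\kappa\le1/5$, and from Lemma 2 if the densities are Lipschitz. This proves (3).

*Part 2.* We may assume that $\mathcal D$ is not empty. Apply Lemma 1 with $u=\frac14\sqrt c\,n^{-\kappa/2}$ and $v=u^2$. Since $\kappa/2<1/5$, we have $Lh\le u$ for large $n$.

For $k\in\mathcal D$, (C5) gives $\sigma_k\ge4u$. Outside the events in (8) and (9), we have $|\tilde S_k-s_k|<u$ and $|s_k-\tau_k|\le|s_k^2-\tau_k^2|^{1/2}<u$. Together with (7), these give

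$$\tilde S_k>\sigma_k-3u\ge u.$$

For an auxiliary variable, $\bar m_j\equiv0$ and so $s_j=0$. Thus $\tilde S_j<u$ outside the event in (8).

When all these inequalities hold, $\mathcal D\subseteq\hat{\mathcal D}$. Therefore, for some constant $a_2>0$,

$$P(\mathcal D\not\subseteq\hat{\mathcal D})\le(|\mathcal D|+d)\,An\exp\big(-a_2n^{4/5-\kappa-\gamma/5}\big)+4|\mathcal D|\exp\big(-a_2n^{1-2\kappa}\big).$$

Because $4/5-\kappa-\gamma/5>2/5$ and $\log d=O(n^{2/5})$, the factor $d$ is absorbed by halving $a_2$. Both powers of $n$ in the exponents exceed $4/5-2(\gamma+\kappa)$, and (4) follows. □

### A3. Proofs of the Propositions

**Proof of Proposition 1.** Consider the predictor $k=n$, for which $h_k=h$, and drop its index. By (11), it suffices to show that $\tau^2-\sigma^2$ is of order $h\delta\asymp n^{-1/5}/\log n$, since this dominates $n^{-\kappa}$ for $\kappa>1/5$.

Let $U$ have density proportional to $K$, and write $\langle\psi\rangle(x)=E\psi(x+hU)$. Since $|U|\le1$, the constant $\rho=E\cos U$ lies in $(0,1)$.

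For $x\in[h,1-h]$, the density is constant and $m$ is linear on $[x-h,x+h]$, so $r(x)=0$ by symmetry. On $J=[-1+h,-h]$ we have $m=\beta+h\phi$ and $\langle\phi\rangle=\rho\phi$, so

$$r=h\left(\frac{\rho\phi+\delta\langle\phi^2\rangle}{1+\delta\rho\phi}-\phi\right).$$

Expanding in $\delta$, uniformly on $J$,

$$(1+\delta\phi)\,r=h\Big[(\rho-1)\phi+\delta\big\{\langle\phi^2\rangle-\phi^2+\rho(1-\rho)\phi^2\big\}+O(\delta^2)\Big].$$

Now $\int_J\phi=O(h)$, while $\int_J\phi^2$ and $\int_J\langle\phi^2\rangle$ both equal $1/2+O(h)$. Hence

$$\int_J(1+\delta\phi)\,r\sim\tfrac12\rho(1-\rho)\,h\delta.$$

The rest of $[-1,1]$ has length $4h$, so by (6) it contributes $O(h^2)$ to $E[m(X)r(X)]$. On $J$ we have $m=\beta+O(h)$ with $\beta\to1/4$, and the normalizing factor of $f$ tends to $1/2$. By (10),

$$\tau^2-\sigma^2\sim\tfrac18\rho(1-\rho)\,h\delta. \qquad\square$$

**Proof of Proposition 2.** Here $m_1(x)=x/4$, and (C1)-(C5) are immediate. Call an auxiliary variable *aligned* if its $i$th observation lies in $(0,1/3)$ whenever $\zeta_i=-1$, and in $(2/3,1)$ whenever $\zeta_i=1$. Given the data, the auxiliary variables are aligned independently, each with probability $3^{-n}$. At least one is therefore aligned with probability at least $1-\exp(-(4/3)^n)$.

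Once $h<1/3$, the $i$th fitted value of an aligned variable is a weighted average of responses $Y_l$ with $\zeta_l=\zeta_i$. It therefore lies within $1/4$ of $\zeta_i$. The sample standard deviation of the $\zeta_i$ tends to $1$ in probability, so the square root of the threshold in (2) is at least $3/4-o_P(1)$. By part 1 of Theorem 1, $\tilde S_1\to\sigma_1<1/4$ in probability. The only active predictor is thus discarded with probability tending to one. □
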